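# ON STOCHASTIC LINEAR PROGRAMMING ABOVE THE MEDIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear program with multinormal objective coefficients can be made deterministic by maximizing the α-fractile of the payoff, or the probability of reaching an aspiration level κ. Geoffrion solved both problems, and obtained their complete tradeoff curves against expected payoff, when α < ½ and κ lies below the largest expected payoff. We treat the remaining range, where the problems are NP-hard.

Suppose that the data are rational, that the feasible region is bounded and given by $m$ inequalities, that the covariance matrix has rank $r$, and that no feasible payoff is riskless. We compute, in deterministic polynomial time, one list of feasible points that approximates all the remaining tradeoff curves. No expected payoff is given up, and the standard deviation falls short by at most a factor $O(\min\{(r\log m)^{1/4},\,r^{1/3}\})$. The best earlier factor known to us is $O(\sqrt{r/\log r})$.

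Under the randomized exponential time hypothesis the exponent ¼ is optimal: no polynomial-time algorithm attains $r^{1/4-\varepsilon}$ times a fixed power of $\log m$. The hard instances have $m$ superpolynomial in $r$.

## 1. INTRODUCTION

An $n$-vector $x$ is to be selected, before the random vector $\tilde p$ is observed, in the program

(1) Maximize $\tilde p^{\,t}x$ subject to $Ax\le b$.

Write $E(x)$ for the mean of the payoff $\tilde p^{\,t}x$, $F_\alpha(x)$ for its α-fractile, and $P_\kappa(x)$ for the probability that it is at least κ. Geoffrion [10] studied the programs

(2) Maximize $E(x)$ subject to $Ax\le b$,

(3) Maximize $F_\alpha(x)$ subject to $Ax\le b$,

(4) Maximize $P_\kappa(x)$ subject to $Ax\le b$.

Let $M$ be the optimal value of (2). For multinormal $\tilde p$, he showed that a single parametric quadratic program solves (3) and (4) and traces the complete $(E,F_\alpha)$- and $(E,P_\kappa)$-tradeoff curves [10, Theorems 3 and 4]. His hypotheses include $\alpha<\frac12$ and $\kappa<M$.

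Our purpose is to remove these two hypotheses and to determine what their removal costs. Once they fail, a large standard deviation becomes desirable. We compute a list of points, independent of α and κ, in which every feasible $y$ is matched by a point with at least its mean and at least $1/\Gamma$ of its standard deviation, where

$$\Gamma=O\big(\min\{(r\log m)^{1/4},\ r^{1/3}\}\big). \tag{5}$$

The list approximates every tradeoff curve that [10] leaves out (Theorems 2 and 3). Under the randomized exponential time hypothesis, the exponent ¼ cannot be lowered, even at the price of a higher power of $\log m$ (Theorem 4).

We assume throughout that $X=\{x:Ax\le b\}$ is nonempty and bounded, and that $A$ has $m$ rows. We take $\tilde p=\mu+L\xi$, where ξ is standard normal in $R^r$, $r\le n$, and $A,b,\mu,L$ are rational.¹ The payoff then has mean $\mu^tx$ and standard deviation $\sigma(x)=|L^tx|$, where $|\cdot|$ is the Euclidean norm. As in [10], σ is positive on $X$. Polynomial time refers to the binary length of the data.

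Some remarks on the two criteria and on earlier methods follow.

> ¹ If only a rational covariance matrix of rank $r$ is given, symmetric elimination writes it as $\sum_{j=1}^r d_jl_jl_j^t$ with rational $d_j>0$ and $l_j$. Replacing each $d_j$ by a power of 4 within a factor 2 gives a rational $L$ and at most doubles Γ.

### The Fractile Criterion

With Φ the standard normal distribution function,

$$F_\alpha(x)=E(x)+\Phi^{-1}(\alpha)\,\sigma(x).$$

Below the median this is concave, which is the basis of the methods of Kataoka [11] and Geoffrion. Above the median it is convex. For $\mu=0$, program (3) is then the maximization of a Euclidean norm over a polytope. That problem is NP-hard [4], and it has no constant-factor approximation unless P = NP [5].

For general polytopes, the best guarantee known to us is the factor $O(\sqrt{r/\log r})$ of Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits [6], applied to the image $L^tX$. They also proved this factor optimal, even with randomization, for methods that make polynomially many (in $r$) calls to an optimization oracle. An improvement must therefore make use of the inequalities themselves. Nemirovski, Roos and Terlaky [12] did so when the inequalities are symmetric about the origin, and obtained $O(\sqrt{\log m})$. Bound (5) needs no symmetry. When $m$ is polynomial in $r$, it is the square root of the bound in [6], up to logarithms.

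Several of our ingredients have antecedents. Selvi, Ben-Tal, Brekelmans and den Hertog [15] bound a convex maximum by means of linear decision rules and extract feasible points from the solution. Our program (7) is of this kind, and we know of no earlier worst-case ratio for it. Lemma 1 is a polyhedral form of the inequality $\|z\|_2^2\le\|z\|_1\|z\|_\infty$, which underlies linear programming methods for finding sparse vectors in a subspace [8]. The random signs in Lemma 2 follow [12], and Lemma 3 is the covering method of [6]. The new point is that the losses in Lemmas 1 and 2 are reciprocal in one and the same number.

### The Aspiration Criterion

Here

$$P_\kappa(x)=\Phi\!\left(-\frac{\kappa-E(x)}{\sigma(x)}\right).$$

For $\kappa<M$ this is Roy's safety-first criterion [13], and it favors a small σ. For $\kappa>M$ the aspiration exceeds every attainable mean, and (4) amounts to minimizing the positive ratio $(\kappa-E(x))/\sigma(x)$. The case $\mu=0$ is again norm maximization, so the hardness results above apply. We approximate this ratio within the factor Γ.

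## 2. THE ALGORITHM

The main step is the approximate maximization of σ over a nonempty bounded rational polyhedron

$$Y=\{x:\ s_i(x)\ge0,\ i=1,\dots,m\},\qquad s_i(x)=b_i-a_i^tx .$$

Define

$$\rho(Y)=\max_{y\in Y}\sigma(y),\qquad D=\max_{y,y'\in Y}\sigma(y-y'),\qquad \omega(c)=\max_{y,y'\in Y}\frac{c^tL^t(y-y')}{|c|},$$

with $\omega(0)=0$. Thus $D$ is the diameter of $L^tY$, and $\omega(c)$ is its width in the direction $c\in R^r$. A width is found by solving two linear programs. We look for a short list of directions, one of which has width comparable to $D$.

We use the standard facts that a rational linear program and its dual can be solved in polynomial time, and that vertices have polynomial length [14]. To remain within linear programming we also use a polyhedral cone $\mathcal C\subset R^{1+r}$ such that

$$\{(\tau,z):|z|\le\tau\}\subset\mathcal C\subset\{(\tau,z):|z|\le2\tau\}.$$

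Such a cone can be described, with auxiliary variables, by a rational system of size polynomial in $r$ (cf. Ben-Tal and Nemirovski [3]).²

> ² Pad $z$ with zeros and place its coordinates at the leaves of a complete binary tree of depth $j=\lceil\log_2(r+1)\rceil$, with τ at the root. Require the variable at each inner node to be at least $v^t(\text{left child},\text{right child})$ for every $v$ in a set of $O(j)$ rational unit vectors with angular gaps at most $1/j$. The constraints can be met whenever $|z|\le\tau$, and they imply $|z|\le\tau/\cos^j(1/2j)\le2\tau$.

Consider the following linear program in $x\in R^n$ and an $n\times r$ matrix $U$:

(6) Maximize $\operatorname{tr}(L^tU)$ subject to $(s_i(x),\,U^ta_i)\in\mathcal C$, $\ i=1,\dots,m$.

It is feasible, with $U=0$. It is bounded, since its constraints force $x\in Y$ and $|U^ta_i|\le2s_i(x)$, and the $a_i$ span $R^n$. Let $R\ge0$ be its optimal value. With $\mathcal C^*$ the dual cone, the dual program is

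(7) Minimize $\sum_i\tau_ib_i$ subject to $\sum_i\tau_ia_i=0$, $\ \sum_ia_ic_i^t=L$, $\ (\tau_i,-c_i)\in\mathcal C^*$.

Fix optimal solutions $(\bar x,U)$ of (6) and $(\tau_i,c_i)$ of (7). The cone $\{|z|\le\tau\}$ is self-dual and lies in $\mathcal C$, so $|c_i|\le\tau_i$.

If $R$ is small, the dual solution supplies a good direction. If $R$ is large, the primal solution does.

**Lemma 1:** $\ D^2\le2R\,\max_{1\le i\le m}\omega(c_i)$.

*Proof:* Since $\sum\tau_ia_i=0$, every $y$ satisfies $\sum\tau_is_i(y)=\sum\tau_ib_i=R$. Choose $y,y'\in Y$ so that $w=L^t(y-y')$ has length $D$. The second constraint of (7) gives

$$w=\sum_i\big(s_i(y')-s_i(y)\big)c_i .$$

Moreover $|c_i^tw|\le|c_i|\,\omega(c_i)\le\tau_i\,\omega(c_i)$. Taking the inner product with $w$, we obtain

$$D^2\le\sum_i\big(s_i(y')+s_i(y)\big)\tau_i\,\omega(c_i)\le2R\max_i\omega(c_i).\qquad\blacksquare$$

**Lemma 2:** Let $d=\lceil\log_2(2rm)\rceil$. One can compute in deterministic polynomial time a vector $c_0$ with $R\le2\sqrt{rd}\;\omega(c_0)$.

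*Proof:* We may suppose $R>0$. Put $B=L^tU$ and $u_i=U^ta_i$. Since $B$ is an $r\times r$ matrix of trace $R$, its Frobenius norm satisfies $|B|_F\ge R/\sqrt r$. For $\zeta\in\{-1,1\}^r$ define

$$Z(\zeta)=\frac{|B\zeta|^2}{|B|_F^2}-r\sum_{i:\,u_i\ne0}\left(\frac{(u_i^t\zeta)^2}{2d\,|u_i|^2}\right)^{d}.$$

Let ζ be uniformly distributed. The first term has mean 1. By Khintchine's inequality, the mean of $(u^t\zeta)^{2d}$ is at most $(2d-1)!!\,|u|^{2d}\le d^d|u|^{2d}$. Hence the mean of $Z$ is at least $1-rm2^{-d}\ge\frac12$.

Now fix the signs one at a time, never decreasing the conditional mean of $Z$. These conditional means are rational and computable in polynomial time, because the moments of order at most $2d$ of a sum of independent signed terms can be built up term by term with the binomial theorem. We arrive at a ζ with $Z(\zeta)\ge\frac12$.

For this ζ we have $|B\zeta|^2\ge\frac12|B|_F^2$. The first term of $Z$ never exceeds $r$, so each summand of the second term is less than 1. Consequently

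$$|a_i^tU\zeta|\le\sqrt{2d}\,|u_i|\le2\sqrt{2d}\;s_i(\bar x)\qquad\text{for all }i,$$

and both points $\bar x\pm U\zeta/(2\sqrt{2d})$ belong to $Y$. Their images under $L^t$ differ by $B\zeta/\sqrt{2d}$. With $c_0=B\zeta$,

$$\omega(c_0)\ge\frac{|B\zeta|}{\sqrt{2d}}\ge\frac{|B|_F}{2\sqrt d}\ge\frac{R}{2\sqrt{rd}}.\qquad\blacksquare$$

The next lemma is needed only when $m$ is very large.

**Lemma 3** (cf. [6])**:** Let $\ell=\min\{r,\lceil\log_2m\rceil\}$. One can list in polynomial time a set of directions, one of which satisfies $D\le\frac32\lceil r/\ell\rceil^{1/2}\,\omega(c)$.

*Proof:* Divide the $r$ coordinates into $\lceil r/\ell\rceil$ blocks of size at most ℓ. For each block, list the integer vectors supported on it with $\|c\|_1\le3\ell/2$. There are $2^{O(\ell)}=m^{O(1)}$ of them.

Suppose $D>0$, and let $w$ be as in the proof of Lemma 1. Its restriction $w'$ to some block has $|w'|\ge D\lceil r/\ell\rceil^{-1/2}$. Round $\sqrt\ell\,w'/|w'|$ to a nearest integer vector $c$. The rounding error has length at most $\sqrt\ell/2$. Hence $c$ is on the list and makes an angle of at most 30° with $w'$, so $\omega(c)\ge c^tw/|c|\ge\frac23|w'|$. ∎

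**Theorem 1:** One can compute in deterministic polynomial time a point $x\in Y$ with $\rho(Y)\le\Gamma_1\,\sigma(x)$, where

$$\Gamma_1=1+\min\big\{4(rd)^{1/4},\ 3\lceil r/\ell\rceil^{1/2}\big\}=O\big(\min\{(r\log m)^{1/4},\,r^{1/3}\}\big).$$

*Proof:* Take the directions $c_0,c_1,\dots,c_m$ together with those of Lemma 3, and let $\hat\omega$ be the largest of their widths. Lemmas 1 and 2 give

$$D^2\le2R\hat\omega\le4\sqrt{rd}\;\hat\omega^2 .$$

Combining this with Lemma 3, we have $D\le\frac12(\Gamma_1-1)\hat\omega$.

For each listed $c$, maximize and minimize $c^tL^tx$ over $Y$. Let $x$ be the point with the largest σ among the solutions obtained. Two of these solutions have images at distance at least $\hat\omega$, so $\sigma(x)\ge\hat\omega/2$. Therefore

$$\rho(Y)\le\sigma(x)+D\le\Gamma_1\sigma(x).$$

Boundedness of $Y$ implies $r\le n<m$, so $d=O(\log m)$. If $\log_2m\le r^{1/3}$, the first entry of the minimum is $O(r^{1/3})$. Otherwise $\ell\ge r^{1/3}$, and the second entry is $O(r^{1/3})$. ∎

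We now start from the optimum of (2) and lower a floor on expected payoff. Put $e_0=M$ and $Y_0=\{x\in X:E(x)\ge M\}$, and let $x_0$ be the point that Theorem 1 gives for $Y_0$. Let $\Delta=M-\min_XE$. If $\Delta=0$, put $N=0$ and stop.

Otherwise, the bounds on the length of vertices provide two positive rationals of polynomial length: a number $\bar\rho\ge\rho(X)$, and a number δ such that $M-E(v)\ge\delta$ at every vertex $v$ of $X$ that is not optimal in (2). Let $N\ge1$ be the least integer with

$$2^{1-N}\Delta\,\bar\rho\le\delta\,\sigma(x_0). \tag{8}$$

Since $\sigma(x_0)^2$ is a positive rational of polynomial length, $N$ is polynomially bounded. For $k=1,\dots,N$ put

$$e_k=M-2^{k-N}\Delta,\qquad Y_k=\{x\in X:E(x)\ge e_k\},$$

and let $x_k$ be the point that Theorem 1 gives for $Y_k$. Note that $Y_N=X$. The whole list $x_0,\dots,x_N$ is obtained in deterministic polynomial time.

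From here on, $\Gamma=3\Gamma_1$, with $\Gamma_1$ evaluated for $m+1$ inequalities. This Γ satisfies (5).

### Solving (3)

For $\alpha\ge\frac12$, choose the $x_k$ with the largest value of $E(x_k)+\Phi^{-1}(\alpha)\sigma(x_k)$. The comparisons can be made exactly if $\Phi^{-1}(\alpha)$ is given as a rational number. By Theorem 3 below, the α-fractile of the chosen point is at least the optimal value of (3) at the level

$$\alpha'=\Phi\big(\Phi^{-1}(\alpha)/\Gamma\big).$$

If $E\ge0$ on $X$, it is also at least $1/\Gamma$ times the optimal value of (3) at the level α itself.

### Solving (4)

For rational $\kappa\ge M$, choose the $x_k$ with the smallest value of $(\kappa-E(x_k))/\sigma(x_k)$. By Theorem 3, this value is at most Γ times its minimum over $X$.

## 3. INTERPRETING THE INTERMEDIATE QUANTITIES

Only one $x_k$ is retained for a given α or κ. We now show that the list as a whole approximates the complete tradeoff curves, for all $\alpha\ge\frac12$ and all $\kappa\ge M$ at once.

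**Theorem 2:** Let $y\in X$, and let $k$ be the largest index with $e_k\ge E(y)$. Then

$$E(x_k)\ge E(y)\qquad\text{and}\qquad\sigma(x_k)\ge\sigma(y)/\Gamma .$$

*Proof:* The first inequality holds because $x_k\in Y_k$. For the second it suffices, by Theorem 1, to show that $\sigma(y)\le3\rho(Y_k)$. This is clear if $k=N$, since $Y_N=X$.

Suppose $1\le k<N$. Then $E(y)>e_{k+1}$, so the midpoint $y'=(y+x_0)/2$ satisfies

$$M-E(y')<\tfrac12(M-e_{k+1})=M-e_k .$$

Thus $y'$ and $x_0$ both lie in $Y_k$, and $\sigma(y)=\sigma(2y'-x_0)\le3\rho(Y_k)$.

Suppose $k=0<N$. Then $M-E(y)<2^{1-N}\Delta$. Write $y$ as a convex combination of vertices of $X$. The vertices outside $Y_0$ have total weight at most $2^{1-N}\Delta/\delta$. By the convexity of σ and (8),

$$\sigma(y)\le\rho(Y_0)+2^{1-N}\Delta\bar\rho/\delta\le\rho(Y_0)+\sigma(x_0)\le2\rho(Y_0).\qquad\blacksquare$$

**Theorem 3:** For every $y\in X$ there is a point $x_k$ on the list such that $E(x_k)\ge E(y)$ and

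(i) for every α with $\frac12\le\alpha<1$,

$$F_\alpha(x_k)\ \ge\ E(y)+\frac{F_\alpha(y)-E(y)}{\Gamma}\ =\ F_{\alpha'}(y);$$

(ii) for every $\kappa\ge M$,

$$P_\kappa(x_k)\ \ge\ \Phi\big(\Gamma\,\Phi^{-1}(P_\kappa(y))\big).$$

In particular, this holds for every point $y$ that is $(E,F_\alpha)$-efficient or $(E,P_\kappa)$-efficient.

*Proof:* Take the $x_k$ of Theorem 2. Since $\Phi^{-1}(\alpha)\ge0$,

$$E(x_k)+\Phi^{-1}(\alpha)\sigma(x_k)\ge E(y)+\Phi^{-1}(\alpha)\sigma(y)/\Gamma,$$

which is (i). Since $0\le\kappa-E(x_k)\le\kappa-E(y)$,

$$\frac{\kappa-E(x_k)}{\sigma(x_k)}\le\Gamma\,\frac{\kappa-E(y)}{\sigma(y)}=-\Gamma\,\Phi^{-1}(P_\kappa(y)),$$

which gives (ii). ∎

Together with Geoffrion's exact curves, Theorem 3 covers every α in $(0,1)$ and every κ. The calculations also bound the curves from above. By Lemma 1, $\rho(Y_k)\le\sigma(x_k)+\sqrt{2R\hat\omega}$, where $R$ and $\hat\omega$ are the numbers computed for $Y_k$.

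## 4. SHOWING THAT THE EXPONENT IS OPTIMAL

The randomized exponential time hypothesis (see [7]) asserts that, for some $\eta>0$, no randomized algorithm with error probability at most $\frac13$ decides 3-SAT on ν variables in time $O(2^{\eta\nu})$. We use only its consequence that time $2^{O(\sqrt\nu\log\nu)}$ does not suffice.

**Theorem 4:** Assume the randomized exponential time hypothesis, and fix $\varepsilon>0$ and $J\ge0$. Let $\Gamma'=O(r^{1/4-\varepsilon}(\log m)^J)$. No randomized polynomial-time algorithm finds, on every instance and with probability at least $\frac23$, a point $x\in X$ with $\sigma(x)\ge\rho(X)/\Gamma'$.

This remains true when $\mu=0$. Hence the guarantees for (3) and (4) in Section 2 cannot be achieved with $\Gamma'$ in place of Γ, for any fixed $\alpha>\frac12$ or for $\kappa=1$.

The proof uses local distributions in the manner of Sherali and Adams [16], a conditioning step as in [2], and the square arrangement of variables with a polynomial encoding found in [1]. Dinur and Manurangsi [9] obtained a nearly optimal gap for constraint satisfaction from the exponential time hypothesis. We do not use their result.

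**The instance.** Take a 3-CNF formula on ν variables. Let $h=\lceil\sqrt\nu\rceil$. After padding, name the variables $Z_{ij}$, $0\le i,j<h$. The variables with first index $i$ form *group* $i$.

Assume $\varepsilon<\frac14$, as we may. Fix an integer γ with $2\varepsilon\gamma\ge J+2$, and a prime $q$ with $h^\gamma\le q\le2h^\gamma$. Let $\mathcal G$ be the set of the $q^h$ polynomials in $T$ of degree less than $h$ over the field $\mathbb F_q$.

There are three kinds of *items*: the $h$ groups, a *column* for each $u\in\mathbb F_q$, and a *row* for each $v\in\mathbb F_q$. A *labeling* of a set of items assigns an element of $\mathcal G$ to each member. We write $z_i$ for the label of group $i$, $g_u$ for that of column $u$, and $f_v$ for that of row $v$. A labeling is *admissible* if the following hold whenever the items concerned are in the set:

(a) Each $z_i$ has coefficients in $\{0,1\}$. Read as values of $Z_{i0},\dots,Z_{i,h-1}$, these coefficients satisfy every clause whose variables all lie in groups of the set.

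(b) The coefficient of $T^i$ in $g_u$ equals $z_i(u)$.

(c) $g_u(v)=f_v(u)$.

A restriction of an admissible labeling is admissible.

The program has a variable $x_{S,\lambda}\ge0$ for each set $S$ of at most four items and each admissible labeling λ of $S$. For $S'\subset S$ and each admissible labeling $\lambda'$ of $S'$, we require that $x_{S',\lambda'}$ equal the sum of $x_{S,\lambda}$ over the λ that extend $\lambda'$. The variable $x_\emptyset$ of the empty set is at most 1. One further variable $x_*$ is fixed at 1. The resulting polyhedron $X$ is nonempty and bounded, and it has $q^{O(h)}$ variables and inequalities. Write $\pi_u(g)$ for the variable that belongs to the single column $u$ with label $g$.

For each $g\in\mathcal G$ draw an independent uniform vector $\psi_g\in\{-1,1\}^q$. These vectors become part of the data. The payoff is

$$\xi_*x_*+\sum_{u\in\mathbb F_q}\xi_u^t\sum_{g\in\mathcal G}\pi_u(g)\psi_g,$$

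where $\xi_*\in R$ and $\xi_u\in R^q$ are independent standard normal. Thus $\mu=0$, $r=q^2+1$, and

$$\sigma(x)^2=1+\sum_u\Big|\sum_g\pi_u(g)\psi_g\Big|^2. \tag{9}$$

Call a pair $(u,g)$ *heavy* if $\pi_u(g)\ge18h/q$. Let $W$ be the sum of $\pi_u(g)$ over all heavy pairs.

**Lemma 4:** If some feasible $x$ has $x_\emptyset=1$ and $W\ge10h$, then the formula is satisfiable.

*Proof:* For each $S$, the numbers $x_{S,\lambda}$ form a probability distribution, and these distributions agree on common subsets. Each probability below involves at most four items and is therefore well defined.

Choose a row $v$ uniformly, and draw $f$ from the distribution of $f_v$. For a heavy pair put $\theta_{u,g}=\Pr[g_u=g\mid f_v=f]$, and let $I_{u,g}$ be the indicator of $g(v)=f(u)$. Consider

$$V=\sum_{(u,g)\text{ heavy}}I_{u,g}\big(\theta_{u,g}-9(1-\theta_{u,g})\big).$$

By (c), the event $g_u=g$ forces $I_{u,g}=1$. So $I_{u,g}\theta_{u,g}$ has mean $\pi_u(g)$. Again by (c), the mean of $I_{u,g}(1-\theta_{u,g})$ is the average over $v$ of

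$$\Pr[\,g_u\ne g\ \text{ and }\ g_u(v)=g(v)\,].$$

This average is at most $h/q$, because distinct elements of $\mathcal G$ agree at fewer than $h$ points. There are at most $Wq/(18h)$ heavy pairs, so the mean of $V$ is at least $W/2$.

Fix $v$ and $f$, of positive probability, with $V\ge W/2\ge5h$. All further probabilities are conditional on $f_v=f$. Each term of $V$ is at most 1, and it is positive only if $\theta_{u,g}>0.9$. This can happen for at most one $g$ in each column. Hence there are a set $H$ of at least $5h$ columns and labels $g_u^*$ such that $\Pr[g_u=g_u^*]>0.9$ for all $u\in H$.

Fix a group $i$. Say that $z_i$ *errs* at $u\in H$ if $z_i(u)$ differs from the coefficient of $T^i$ in $g_u^*$. By (b), applied to the items $v,u,i$, this has probability less than $0.1$ for each $u\in H$. By Markov's inequality, with probability greater than $\frac34$ the label $z_i$ errs on less than $0.4$ of $H$. Two labels with this property agree at more than $0.2|H|\ge h$ points, so they coincide. Thus there is a single label $z_i^*$ with $\Pr[z_i=z_i^*]>\frac34$.

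A clause involves at most three groups. In the distribution for these groups and the row $v$, all of the groups take their starred labels with probability greater than $\frac14$. That labeling is therefore admissible, and by (a) the starred labels satisfy the clause. Hence $z_0^*,\dots,z_{h-1}^*$ define a satisfying assignment. ∎

**Lemma 5:** Let $\Lambda=\lceil\ln(q^h+1)\rceil$. For large $h$, the following holds with probability at least $0.99$ over the choice of the $\psi_g$. Every $\pi:\mathcal G\to[0,1/q]$ with $\sum_g\pi(g)\le1$ satisfies

$$\Big|\sum_g\pi(g)\psi_g\Big|^2\le8\Lambda .$$

*Proof:* The extreme points of the set of such π are the indicators of subsets of $\mathcal G$ with at most $q$ elements, divided by $q$. By convexity it is enough to treat these.

Fix such a subset. The $q$ coordinates of the sum of its vectors $\psi_g$ are independent. Each coordinate $Q$ is a sum of at most $q$ independent signs, so the mean of $\exp(Q^2/4q)$ is at most $\sqrt2$. By Markov's inequality, the squared length of the sum exceeds $8q^2\Lambda$ with probability at most $2^{q/2}e^{-2q\Lambda}$. There are at most $(q^h+1)^q\le e^{q\Lambda}$ subsets, so the total probability of failure is at most $(\sqrt2\,e^{-\Lambda})^q$. ∎

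*Proof of Theorem 4:* Suppose first that the formula has a satisfying assignment $(Z_{ij})$. The labels

$$z_i(T)=\sum_jZ_{ij}T^j,\qquad g_u(T)=\sum_iz_i(u)T^i,\qquad f_v(T)=\sum_iv^iz_i(T)$$

are admissible on every set of items. The corresponding 0–1 point is feasible, and (9) gives $\rho(X)>q$, whatever the $\psi_g$ may be.

Suppose next that the formula is unsatisfiable and that the conclusion of Lemma 5 holds. Let $x$ be feasible. If $x_\emptyset=0$, then $\sigma(x)=1$. Otherwise, dividing all the $x_{S,\lambda}$ by $x_\emptyset$ preserves feasibility and does not decrease σ. So we may assume $x_\emptyset=1$, and then $W<10h$ by Lemma 4.

Let $W_u\le1$ be the mass of the heavy pairs in column $u$, and split $\sum_g\pi_u(g)\psi_g$ into its heavy part and the rest. The heavy part has squared length at most $qW_u^2\le qW_u$. The remaining weights, divided by $18h$, satisfy the hypotheses of Lemma 5, so the rest has squared length at most $8(18h)^2\Lambda$. By (9),

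$$\sigma(x)^2\le1+20hq+16q(18h)^2\Lambda=O(qh^3\log q). \tag{10}$$

Now run the supposed algorithm on the instance. Declare the formula satisfiable if it returns a feasible point that violates the explicit bound in (10). An unsatisfiable formula is declared satisfiable with probability at most $0.01$.

For a satisfiable formula, we have $r=q^2+1$ and $\log m=O(h\log q)$. With probability at least $\frac23$ the returned point therefore has

$$\sigma(x)=\Omega\!\left(\frac{q^{1/2+2\varepsilon}}{(h\log q)^J}\right).$$

Since $q^{2\varepsilon}\ge h^{J+2}$ and $\log q=O(\log h)$, this violates (10) once $h$ is large. The total time is $q^{O(h)}=2^{O(\sqrt\nu\log\nu)}$, contrary to the hypothesis.

Finally, when $\mu=0$ we have $M=0$, $F_\alpha=\Phi^{-1}(\alpha)\sigma$ and $P_1=\Phi(-1/\sigma)$. Either guarantee of Section 2, with $\Gamma'$ in place of Γ, would then give $\sigma(x)\ge\rho(X)/\Gamma'$. ∎

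Theorems 1 and 4 thus fix the exponent of $r$ at ¼ when powers of $\log m$ are disregarded. They leave two questions open. In the instances above, $n$ and $m$ are superpolynomial in $r$, so a smaller exponent is not excluded when $m$ is polynomial in $r$. For guarantees in terms of $r$ alone, our results place the best exponent between ¼ and ⅓.
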